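# Only Euclidean Norms Rank Random Features Safely in Multi-Class Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features are commonly pruned by discarding those with the smallest ridge weights. With $J$ classes, every feature has $J$ weights, so the ranking requires a norm on $\mathbb R^J$. This paper determines how that norm affects the worst-case loss when $K$ features are reduced to $k$ by deleting one at a time and refitting with a fixed penalty. For a Euclidean norm, the excess risk is of order at most $\log(K/k)/k$, whatever the correlations between the features. We prove that every other norm loses a further power of $K/k$, for every value of the penalty. For the $\ell_p$ norm, the worst-case loss scales as $K^{-1}(K/k)^\beta$ with $\beta=\Theta_p(J^{|1-2/p|})$. Consequently, to guarantee a small loss, the maximum norm must retain $K^{1-\Theta(1/J)}$ features, whereas the $\ell_2$ norm needs only $O(\log K)$.

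## 1. Introduction

Weighted sums of random kitchen sinks (W-RKS) [2] generate many features at random and train only their weights. Many of these features are unnecessary, and the trained weights offer an inexpensive way to identify them. In a multi-class problem, the weight vector of each feature must first be reduced to a single score.

There is no agreement on this score. Omidi, Seyfe and Valaee [1] rank features by the $\ell_p$ norms of their ridge weights and choose $p=\infty$ on empirical grounds. Detach-ROCKET [3] repeatedly refits a ridge classifier with a fixed penalty and also takes a maximum over the classes. Zhou and Tuck [5] extend recursive feature elimination [4] to several classes by summing squared weights.

The closest theoretical results concern a scalar response, for which all norms give the same ranking. Elesedy, Kanade and Teh [7] and Ament and Gomes [8] prove that magnitude pruning recovers a sparse signal under conditions on the design matrix. Xie et al. [6] apply magnitude pruning to random features. Without conditions on the design, the benchmark is the $1/k$ rate of Maurey's random subsampling [9]. Forward selection attains this rate [11], and Bickel, Ritov and Tsybakov [10] give a related analysis of backward selection by the residual sum of squares.

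The authors of [1] ask how far random features can be pruned when the classes are numerous. Their free parameter $p$ suggests a question that, to our knowledge, has not been studied: *for which norms can the ranking be trusted, and what does a wrong choice cost as the number of classes grows?*

The contributions of this paper are the following.

- We bound the loss of recursive ranking in terms of the distance from the ranking norm to a Euclidean norm (Theorem 1). No incoherence or eigenvalue condition is needed.
- We show that the $1/k$ rate holds, up to a logarithm, **if and only if** the norm is Euclidean (Theorem 2 and Corollary 1).
- For every $\ell_p$ norm, we determine the exponent of the worst-case loss up to a factor depending only on $p$. For the maximum norm, this exponent is proportional to the number of classes.

Section 2 fixes the model, and Section 3 describes the pruning rule. Section 4 presents the analysis, and Section 5 concludes. Appendix A proves the lower bound.

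### 1.1. Notations

We write $[K]=\{1,\dots,K\}$. The standard basis vectors are $e_j$, and $\mathbf 1$ is the all-ones vector. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, $\preceq$ is the positive semidefinite order, and $\otimes$ is the Kronecker product. A norm $\nu$ is *Euclidean* if $\nu(w)=\|Aw\|_2$ for an invertible matrix $A$.

## 2. Ridge Classification with Random Kitchen Sinks

An *instance* consists of a finite training set with one-hot labels $y\in\{e_1,\dots,e_J\}$, $J\ge2$, and $K$ features $\phi_j$ with values in $[-1,1]$. As in [1], the sampled features are regarded as given. Let $\mathbb E$ denote the average over the training set.

A weight matrix $W\in\mathbb R^{K\times J}$ has one row $w_j$ per feature, and its empirical risk is

$$\hat R(W)=\mathbb E\Big\|y-\sum_j w_j\phi_j\Big\|_2^2 .$$

The *ridge fit* on $\mathcal S\subseteq[K]$ with penalty $\alpha\ge0$ minimizes $\hat R(W)+\alpha\|W\|_F^2$ over matrices whose rows vanish outside $\mathcal S$. For $\alpha=0$ we take the minimizer of least norm. Let $W^*$ be the fit on $[K]$ with $\alpha=0$, and define

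$$B^2=K\|W^*\|_F^2,\qquad \mathcal E(\mathcal S)=\min_{W\text{ supported on }\mathcal S}\hat R(W)-\hat R(W^*).$$

Thus $\mathcal E(\mathcal S)$ is the loss from pruning that no refit can repair. The quantity $B$ is the root-mean-square version of the weight bound $\|w_j\|_2\le B/K$ used in W-RKS [2]. Drawing $k$ features uniformly with replacement gives an expected loss of at most $B^2/k$ [9].

## 3. Feature Selection Through Recursive Ranking

The method of [1] ranks the features once. A single ranking has no worst-case guarantee under any norm.

**Proposition 1.** *For every norm $\nu$, every $\alpha\ge0$ and every $k\le K/2$, there is an instance with $B^2\le14$ on which the $k$ features whose ridge weights have the largest $\nu$-norms incur loss $1/J$.*

*Proof.* Take balanced classes. Use $K_1=\lfloor K/2\rfloor$ copies of $a$ times the indicator of class 1, and $K_2=\lceil K/2\rceil$ copies of the indicator of class 2. Their ridge weights are

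$$\frac{a\,e_1}{K_1a^2+J\alpha}\qquad\text{and}\qquad\frac{e_2}{K_2+J\alpha}.\tag{1}$$

Choose $a\in[1/2,1]$ so that these have different norms. All retained features then belong to one group, and the loss is $1/J$. Finally, $B^2=K/(a^2K_1)+K/K_2\le3/a^2+2$. ∎

We therefore study the version that recomputes the ranking after every deletion.

**Algorithm 1 (recursive ranking with norm $\nu$ and penalty $\alpha$).**

1. Set $\mathcal S_K=[K]$.
2. For $n=K,\dots,k+1$, compute the ridge fit on $\mathcal S_n$, choose $j\in\mathcal S_n$ minimizing $\nu(w_j)$, and set $\mathcal S_{n-1}=\mathcal S_n\setminus\{j\}$.
3. Output $\mathcal S_k$.

All results below hold however ties are broken.

## 4. Theoretical Analysis of the Ranking Norm

The upper bound accounts for one deletion at a time, in the spirit of [10].

**Theorem 1.**

*(a) Suppose that $\|Aw\|_2\le\nu(w)\le D\|Aw\|_2$ for all $w$, where $A$ is invertible. For every $\alpha>0$,*

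$$\mathcal E(\mathcal S_k)\le\|A\|^2\|A^{-1}\|^2\,\frac{\alpha B^2}{K}\Big(\frac Kk\Big)^{D^2(1+1/\alpha)} .$$

*In particular, $\nu=\ell_2$ and $\alpha=\ln(K/k)$ give $\mathcal E(\mathcal S_k)\le eB^2\ln(K/k)/k$.*

*(b) Let $\nu=\ell_2$ and $k\ge2$. If the penalty $\alpha_n=(n-k)/(k-1)$ is used on $\mathcal S_n$, then $\mathcal E(\mathcal S_k)\le(1-k/K)B^2/(k-1)$.*

*Proof.* Let $W$ be the ridge fit on $\mathcal S_n$, and let $F_n$ be its objective value minus $\hat R(W^*)$. The objective is quadratic and stationary at $W$. Setting row $j$ to zero therefore raises it by $(\mathbb E\phi_j^2+\alpha)\|w_j\|_2^2\le(1+\alpha)\|w_j\|_2^2$.

(a) Replacing $y$ by $Ay$ replaces every fitted weight $w$ by $Aw$. We may thus assume $A=I$ at the cost of the factor $\|A\|^2\|A^{-1}\|^2$. The deleted row satisfies $\|w_j\|_2^2\le D^2\|W\|_F^2/n\le D^2F_n/(\alpha n)$, so

$$F_{n-1}\le F_n\big(1+D^2(1+1/\alpha)/n\big).$$

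Multiply over $n$, and use $F_K\le\alpha B^2/K$ and $\mathcal E(\mathcal S_k)\le F_k$.

(b) The deletion costs at most $\frac{n-1}{k-1}\|w_j\|_2^2$. Lowering the penalty to $\alpha_{n-1}$ saves $\frac1{k-1}\sum_{l\ne j}\|w_l\|_2^2$, which is at least as much. Hence $\mathcal E(\mathcal S_k)=F_k\le F_K\le\alpha_KB^2/K$. ∎

All norms on $\mathbb R^J$ are equivalent, so one might expect $D$ to affect only a constant factor. Our main result shows that the norm does affect the exponent.

**Theorem 2.** *Let $\nu$ be a non-Euclidean norm on $\mathbb R^J$. There exist $\beta>1$ and $C\ge1$ with the following property. For every $\alpha\ge0$, and all $K,k$ with $K\ge C$ and $(K/2k)^\beta\ge C$, there is an instance with balanced classes on which*

$$\mathcal E(\mathcal S_k)\ge\frac1C\qquad\text{and}\qquad\mathcal E(\mathcal S_k)\ge\frac{B^2}{C}\min\Big\{1,\ \frac{1+\alpha}{K}\Big(\frac K{2k}\Big)^\beta\Big\}.\tag{2}$$

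*For $\nu=\ell_p$ with $p\in[1,\infty]\setminus\{2\}$, one can take $\beta\ge c_pJ^{|1-2/p|}$ and $C\le C_pJ^{c_0}$. Here $c_p,C_p>0$ depend only on $p$, and $c_0$ is an absolute constant.*

*Proof.* The proof is given in Appendix A. ∎

Define the *pruning exponent* $\beta(\nu)$ as the infimum of those $\beta\ge1$ for which some choice $\alpha=\alpha(K,k)$ gives $\mathcal E(\mathcal S_k)=O\big(B^2K^{-1}(K/k)^\beta\big)$ uniformly over instances. The value $\beta=1$ corresponds to random subsampling.

**Corollary 1.** *We have $\beta(\nu)=1$ if and only if $\nu$ is Euclidean. For $p\neq2$,*

$$c_pJ^{|1-2/p|}\le\beta(\ell_p)\le J^{|1-2/p|}.$$

*Proof.* For the upper bounds, take a large fixed $\alpha$ in Theorem 1(a). Here $D=1$ for a Euclidean norm and $D^2=J^{|1-2/p|}$ for $\ell_p$. For the lower bounds, let $K/k\to\infty$ in (2) with $(K/k)^\beta\le K$. ∎

The two theorems have the following consequences for the maximum norm.

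- Fix $J$ and a sufficiently small $\epsilon>0$. Guaranteeing $\mathcal E\le\epsilon B^2$ takes $K^{1-\Theta(1/J)}$ features as $K\to\infty$. With the $\ell_2$ norm, $O(\epsilon^{-1}\log K)$ features suffice.
- If $J$ is a sufficiently large multiple of $\log K$, retaining a quarter of the features can cost $B^2/(\log K)^{O(1)}$. With the $\ell_2$ norm, it costs $O(B^2/K)$.

The mechanism behind Theorem 2 is the following. Deleting part of a useful group of features lengthens the weights of the remainder, which normally protects them. However, a vector can grow in Euclidean length while shrinking in another norm. For the maximum norm, this happens when $(1,0.5)$ moves in the direction $(-0.05,0.225)$. If it happens throughout a group, deletion continues until the group is gone.

**Definition 1 (collapsing block).** Let $V\in\mathbb R^{m\times J}$ have rows $v_i$ with $\nu(v_i)=1$. Let $\Omega$ be symmetric with $\frac12I\preceq\Omega\preceq(1-\gamma)I$, where $\gamma>0$. For $d\in[0,1]^m$, let $x_i(d)$ be the rows of

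$$X(d)=\big(I-(I-\Omega)\operatorname{diag}(d)\big)^{-1}V .$$

We call $(V,\Omega)$ a *collapsing block with gap $\gamma$* if, for every $d$:

- **(B1)** $\nu(x_i(d)-v_i)\le1$ for all $i$;
- **(B2)** if $d\ne\mathbf 1$, some $i$ satisfies $d_i<1$ and $\nu(x_i(d))\le1$.

Here $i$ indexes a type of feature, $d_i$ is the fraction of its copies already deleted, and $x_i(d)$ is the weight of a surviving copy. Condition (B2) says that the smallest surviving norm never exceeds its initial value. Appendix A constructs such a block for every non-Euclidean norm and joins copies of it so that each collapse starts the next.

## 5. Conclusion

Recursive ranking by ridge weights matches the rate of random subsampling, up to a logarithm, exactly when the ranking norm is Euclidean. For the $\ell_p$ norm, the exponent of the worst-case loss has order $J^{|1-2/p|}$.

These are worst-case statements about squared loss. The instances depend on the penalty and the constants $c_p$ are small, so the results do not contradict the experiments in [1]. We have not proved a lower bound for penalties that change during pruning or are tuned on the data. We also leave open whether, for every norm, $\beta(\nu)$ is comparable to the smallest admissible $D^2$ in Theorem 1.

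## Appendix A. Proof of Theorem 2

Lemma 1 constructs a collapsing block. Lemmas 2 and 3 provide two ways of joining blocks, and Proposition 2 converts either one into an instance.

**Lemma 1.** *Every non-Euclidean norm has a collapsing block.*

*Proof.* A norm satisfying the parallelogram law is Euclidean [12]. Hence $\nu$ is non-Euclidean on some plane, which we identify with $\mathbb R^2$. Call a vector *smooth* if the restricted norm is differentiable there. All but countably many unit vectors are smooth, and $\nabla\nu$ is continuous on the smooth vectors.

*Step 1: a matrix attached to a polygon.* A *polygon* is a sequence $(v_i)_{i\in\mathbb Z}$ of smooth unit vectors that makes a counterclockwise half-turn in $m$ steps, with $v_{i+m}=-v_i$ and $\nu(v_{i+1}-v_i)<1$. Every finite set of smooth unit vectors lies in a polygon. Put $\xi_i=\nabla\nu(v_i)$. Then $m\ge3$, $\langle\xi_i,v_i\rangle=1$ and $\langle\xi_i,v_{i\pm1}\rangle>0$. Let $V$ have rows $v_1,\dots,v_m$.

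Set $c_i=1/\det(v_i,v_{i+1})>0$. The vector $c_{i-1}v_{i-1}+c_iv_{i+1}$ has zero determinant with $v_i$, so it equals $q_iv_i$ for some $q_i$. On sequences with $f_{i+m}=-f_i$, define

$$(Qf)_i=q_if_i-c_{i-1}f_{i-1}-c_if_{i+1}.$$

This is a symmetric $m\times m$ matrix with $QV=0$. Its kernel is exactly the column space of $V$, because $Qf=0$ is a second-order recurrence.

Moreover, $Q\succeq0$. This is a form of Minkowski's mixed-area inequality, and it can be checked directly. Subtract a kernel element from $f$ so that $f_0=0$. The sequence $h_i=\det(v_0,v_i)$ lies in the kernel and is positive for $0<i<m$. Substituting $q_i=(c_{i-1}h_{i-1}+c_ih_{i+1})/h_i$ gives

$$f^{T}Qf=\sum_{i=1}^{m-2}c_ih_ih_{i+1}\Big(\frac{f_i}{h_i}-\frac{f_{i+1}}{h_{i+1}}\Big)^2\ge0 .$$

*Step 2: using that $\nu$ is not Euclidean.* We claim that some polygon admits $Y\in\mathbb R^{m\times2}$ with $\langle\xi_i,(QY)_i\rangle<0$ for all $i$.

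Suppose not. By Gordan's alternative, finitely many linear functionals that cannot all be negative at one point have a nontrivial nonnegative combination equal to zero. Thus every polygon has numbers $l_i\ge0$, not all zero, such that $Q$ annihilates the matrix with rows $l_i\xi_i$. By Step 1, $l_i\xi_i=\Psi v_i$ for a nonzero $2\times2$ matrix $\Psi$.

The compact sets $\{\Psi:\|\Psi\|=1,\ \Psi v\in[0,\infty)\nabla\nu(v)\}$, indexed by smooth unit vectors $v$, therefore have the finite intersection property. A matrix in their intersection satisfies

$$\Psi v=\omega(v)\nabla\nu(v),\qquad\omega(v):=v^{T}\Psi v\ge0,$$

at every smooth unit vector. In particular, $\|\Psi v\|_2=O(\omega(v))$ on the whole unit circle.

If $\omega(v)=0$ for some $v\ne0$, then $\Psi v=0$ and $\omega(v+tu)=O(t^2)$ for every $u$. The last bound then forces $\Psi u=0$ for every $u$, which is impossible. So $\omega$ is positive definite, and $\nabla\log\nu(u)=\Psi u/\omega(u)$ at every smooth $u$.

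Let the skew part of $\Psi$ be $a$ times the quarter-turn. Along $u=(\cos\theta,\sin\theta)$, we obtain almost everywhere

$$\frac{d}{d\theta}\log\frac{\nu(u)}{\sqrt{\omega(u)}}=\frac a{\omega(u)} .$$

The differentiated function is Lipschitz and periodic. Hence $a=0$, and $\nu$ is a multiple of $\sqrt\omega$. This contradiction proves the claim.

*Step 3: perturbation.* Choose $V'=V+\epsilon Y+O(\epsilon^2)$ with smooth rows $v_i'$. Since $QV=0$ and the gradient is continuous, $\langle\nabla\nu(v_i'),(QV')_i\rangle<0$ for small $\epsilon>0$.

Let $R=\operatorname{diag}(\nu(v_i'))$. Replace $V$ by $R^{-1}V'$, replace $Q$ by $RQR+\epsilon'I$ with $\epsilon'>0$ sufficiently small, and update the $\xi_i$. Now $Q\succ0$, and the matrix

$$A_{ij}=Q_{ij}\langle\xi_i,v_j\rangle$$

has negative row sums. Its off-diagonal entries are negative for cyclic neighbours and zero otherwise.

*Step 4: a decreasing coordinate always exists.* We show that, for some $c>0$, every $d\in[0,1]^m\setminus\{\mathbf 1\}$ has an index with

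$$d_i<1\qquad\text{and}\qquad(Ad)_i\le-c\|d\|_\infty.\tag{3}$$

For constant $d$, this follows from the row sums. If no $c$ works, rescaling gives nonconstant vectors $d^{(l)}$ with maximum $1$ such that $(Ad^{(l)})_i>-1/l$ whenever $d^{(l)}_i<1$. Pass to a subsequence with a limit $d$ and a common minimizing index $i$. Then $0\le(Ad)_i\le d_i(A\mathbf 1)_i$, so $d_i=0$. Every $j$ with $d_j=0$ satisfies $(Ad)_j\ge0$, which forces $d$ to vanish at both neighbours of $j$. Thus $d=0$, a contradiction.

Finally, set $\Omega=I-\kappa Q$. As $\kappa\to0$, uniformly in $d$,

$$X(d)=V+\kappa Q\operatorname{diag}(d)V+O(\kappa^2\|d\|_\infty),\qquad\nu(x_i(d))=1+\kappa(Ad)_i+o(\kappa)\|d\|_\infty .$$

For small $\kappa>0$, the first expansion gives (B1), and the second together with (3) gives (B2). The gap is $\kappa\lambda_{\min}(Q)$. ∎

The next definition prescribes the weights along a chain of blocks. When block $t$ begins to collapse, block $t+s$ will have weights $g^tU_sV$.

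**Definition 2 (profile).** Given a collapsing block, put $\eta=\gamma/12\le1/24$. Let $\beta>1$ and $0<\sigma\le\eta/\beta$, and set

$$g=e^{(1+\beta)\sigma},\qquad r=e^{-\beta\sigma}.$$

A *profile with exponent $\beta$* is a bounded sequence of $m\times m$ matrices $U_0=I,U_1,\dots$ such that, with $H_0=I$ and $H_s=U_s-gU_{s-1}$:

- **(P1)** $E(\zeta):=(1-r\zeta)\sum_{s\ge0}e^{-\sigma s}U_s\zeta^s$ satisfies $\|E(\zeta)-I\|\le\eta$ for all complex $\zeta$ with $|\zeta|=1$;
- **(P2)** $U_1=aI$ with $a\ge g$;
- **(P3)** for $s\ge2$, every row of $gU_{s-1}V$ has $\nu$-norm greater than $1+2\sqrt m\,\|H_s\|$.

In the next two lemmas, $\delta=\eta/4$.

**Lemma 2.** *Every collapsing block has a profile with exponent $\beta=1+\delta$.*

*Proof.* Take $U_s=(1+\delta)I$ for $s\ge1$. Conditions (P2) and (P3) hold for small $\sigma$, since then $g\to1$. Also,

$$E(\zeta)-I=\Big((1+\delta)\frac{(e^{-\sigma}-r)\zeta}{1-e^{-\sigma}\zeta}+\delta r\zeta\Big)I .$$

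Since $e^{-\sigma}-r\le(\beta-1)(1-e^{-\sigma})$, its norm is at most $(1+\delta)\delta+\delta\le\eta$. ∎

**Lemma 3.** *Let $p\ne2$, and let $J$ be sufficiently large in terms of $p$. The $\ell_p$ norm on $\mathbb R^J$ has a collapsing block whose gap depends only on $p$, with a profile satisfying*

$$\beta\ge\max\{2,\,c_pJ^{|1-2/p|}\},\qquad m\le C_pJ,\qquad1/\sigma\le C_pJ^{3/2}.$$

*Proof.* Let $(V_0,\Omega_0)$ be a collapsing block for $\ell_p$ on $\mathbb R^2$, with $m_0$ rows. Let $M$ be the largest power of two with $6M\le J$. Let $O$ be the Sylvester–Hadamard matrix of order $M$ divided by $\sqrt M$, so that $O$ is orthogonal and $O^2=I$. Put $D=M^{|1/2-1/p|}$.

Set $Z=I$ if $p<2$, and $Z=DO$ if $p>2$. In both cases, the rows of $Z$ have $\ell_p$ norm $1$ and the rows of $OZ$ have $\ell_p$ norm $D$. Define

$$V=I_3\otimes Z\otimes V_0,\qquad\Omega=I_{3M}\otimes\Omega_0,$$

padding $V$ with zero columns. Since $\|z\otimes x\|_p=\|z\|_p\|x\|_p$, this consists of $3M$ noninteracting isometric copies of the original block. It is therefore a collapsing block with the same gap.

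Let $\Sigma$ be the cyclic shift on $\mathbb R^3$, and put $O_j=\Sigma^j\otimes O\otimes I_{m_0}$ for $j=1,2$. These matrices are orthogonal. Corresponding rows of $V$, $O_1V$ and $O_2V$ have disjoint supports, and their norms are $1$, $D$ and $D$. Choose

$$\beta=\frac{\delta^3D^2}{240^2},\qquad\ell=\Big\lceil\frac{60\sqrt m}\delta\Big\rceil,\qquad\sigma=\frac\delta{4\beta\ell}.$$

For large $J$, these parameters satisfy the stated bounds.

The Rudin–Shapiro signs $\chi_j=\pm1$ satisfy $|\sum_{j<n}\chi_j\zeta^j|\le5\sqrt n$ for all $n$ and $|\zeta|=1$ [13]. Abel summation and Jensen's inequality give, for $|x|<1$,

$$\Big|\sum_{j\ge0}\chi_jx^j\Big|\le5(1-|x|)\sum_{n\ge1}\sqrt n\,|x|^{n-1}\le\frac5{\sqrt{1-|x|}}.\tag{4}$$

Let $\tau(s)=\max\{0,1-|s-\ell|/\ell\}$ and $f(s)=\sum_{j\ge0}\chi_j\tau(s-2j\ell)$. Put $a_0=1$ and $a_s=(1+\delta)e^{-(\beta-1)\sigma s}$ for $s\ge1$. Define

$$U_s=a_sI+\frac4D\big(f(s-1)O_1+f(s-1-\ell)O_2\big).$$

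Then $U_0=I$ and $U_1=a_1I$. For $1\le s\le\ell$, we have $a_s\ge1+\delta/2\ge g$, which proves (P2).

For $s>\ell$, we have $|f(s-1)|+|f(s-1-\ell)|=1$. By disjointness of supports, every row of $U_sV$ therefore has norm at least $1+\delta/2$, for all $s\ge1$. For $s\ge2$,

$$\|H_s\|\le\|U_s-U_{s-1}\|+(g-1)\|U_{s-1}\|\le9/\ell+6/\ell .$$

Hence $2\sqrt m\,\|H_s\|\le\delta/2$, which proves (P3).

For (P1), the terms $a_sI$ contribute exactly $(1+\delta r\zeta)I$ to $E(\zeta)$. With $z=e^{-\sigma}\zeta$ and $\hat\tau(z)=\sum_s\tau(s)z^s$, the remaining contribution is

$$\frac4D\,z\,(O_1+z^\ell O_2)\,(1-r\zeta)\hat\tau(z)\sum_{j\ge0}\chi_jz^{2j\ell}.$$

We have $|(1-z)\hat\tau(z)|\le2$ and $|(z-r\zeta)\hat\tau(z)|\le\beta\sigma\ell\le1$. By (4), the last sum has modulus at most $5/\sqrt{\sigma\ell}=10\sqrt{\beta/\delta}$. The displayed matrix thus has norm at most $240\sqrt{\beta/\delta}/D=\delta$. Hence $\|E(\zeta)-I\|\le2\delta\le\eta$. ∎

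**Proposition 2.** *Suppose that $\nu$ has a collapsing block with a profile of exponent $\beta$. Then the first assertion of Theorem 2 holds with this $\beta$, and with $C$ bounded by an absolute power of*

$$\Pi=m+J+1/\gamma+1/\sigma+1/(\beta-1).$$

*Proof.* The symbols $\lesssim$ and $\gtrsim$ hide absolute powers of $\Pi$. Let $C_0$ be a sufficiently large such power, and put $C_1=128/(\gamma^2\sigma)$. We take $C\ge C_0C_1$. Define

$$\bar\alpha=\alpha+\frac19,\qquad\Lambda_0=\min\Big\{\Big(\frac K{2k}\Big)^\beta,\ \frac K{C_0\bar\alpha}\Big\}.$$

Steps 1–5 assume $\Lambda_0\ge C_1$, and Step 6 treats the remaining case.

*Step 1: sizes.* Let $T$ be the largest integer with $\Lambda:=e^{2\beta\sigma T}\le\Lambda_0$. Then $T\ge1$ and $\Lambda\ge\Lambda_0/2$.

Use *levels* $0\le t<T+\lceil1/\sigma\rceil$. Each level has $m$ feature *types*, and each type on level $t$ has

$$n_t=\lfloor ne^{-2\sigma t}\rfloor\ \text{ copies},\qquad n=K(1-e^{-2\sigma})/m .$$

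This uses at most $K$ features. The others are *padding*. Since $ne^{-2\sigma t}\gtrsim K/\Lambda\ge C_0/9$, a large $C_0$ ensures $n_t\ge(1-\eta)ne^{-2\sigma t}$.

We call the levels $t\ge T$ the *reservoir*. It contains at least $(1-\eta)(1-e^{-2})Ke^{-2\sigma T}\ge k$ features.

*Step 2: the inverse Gram matrix.* Define a block lower triangular matrix $L$, indexed by levels, by

$$L_{ut}=\sqrt{n_u/n_t}\,H_{u-t}\quad(t<T,\ u\ge t),\qquad L_{tt}=\eta I\quad(t\ge T).$$

Its other blocks vanish. Put $P=L(I\otimes\Omega)L^{T}$.

Up to conjugation by a diagonal matrix with entries in $[\sqrt{1-\eta},1]$, the first $T$ block columns of $L$ form a section of the block Toeplitz operator with symbol

$$\sum_se^{-\sigma s}H_s\zeta^s=\frac{1-\zeta/r}{1-r\zeta}\,E(\zeta).\tag{5}$$

The norm of such a section is at most the supremum of the norm of its symbol on $|\zeta|=1$. There, the scalar factor has modulus $1/r\le e^\eta$. Therefore

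$$\|L\|^2\le\frac{e^{2\eta}(1+\eta)^2}{1-\eta}+\eta^2\le1+6\eta=1+\frac\gamma2 .$$

Since $\Omega\preceq(1-\gamma)I$, it follows that

$$0\prec P\preceq(1-\gamma/2)I,\qquad P^{-1}-I\succeq\tfrac\gamma2P^{-1}.\tag{6}$$

We next bound the inverse. On levels $t,\dots,T-1$, equation (5) factors the Toeplitz section into two lower triangular matrices. The factor from $E$ is within $\eta$ of the identity. The inverse of the scalar factor has coefficients $1$ and $(1-r^2)r^{-s}$ for $1\le s<T-t$, whose sum is at most $2r^{-(T-t)}$. Appending the reservoir costs a factor $O(1/\eta)$, by the formula for a block triangular inverse. Hence, for a type $i$ on level $t$,

$$(P^{-1})_{ii}\lesssim e^{2\beta\sigma\max\{T-t,\,0\}},\qquad\|P^{-1}\|\lesssim\Lambda.\tag{7}$$

*Step 3: the instance.* Let $\mathcal N$ be the diagonal matrix of type multiplicities, and let $W^0$ have block $U_tV$ on level $t$. Define

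$$\Gamma=\bar\alpha\,\mathcal N^{-1/2}(P^{-1}-I)\mathcal N^{-1/2}\succ0,\qquad b=(\Gamma\mathcal N+\bar\alpha I)W^0 .$$

Choose $\epsilon>0$ with $J\epsilon^2\operatorname{tr}(b^{T}\Gamma^{-1}b)=1$. Then $\Gamma'=\Gamma-J\epsilon^2bb^{T}\succeq0$.

Let the training set list all combinations of a label $y$, a sign vector $\varsigma$ indexed by types, and a sign vector $\varsigma'$ indexed by features. Set

$$\psi=J\epsilon\,by+(\Gamma')^{1/2}\varsigma .$$

Then $\mathbb E\psi\psi^{T}=\Gamma$ and $\mathbb E\psi y^{T}=\epsilon b$. A feature $j$ of type $i$ is $\phi_j=\psi_i+\varsigma_j'/3$, and a padding feature is $\phi_j=\varsigma'_j/3$.

To check boundedness, note that $|J\epsilon b_{ic}|\le\sqrt{J\Gamma_{ii}}$ and $|((\Gamma')^{1/2})_{il}|\le\sqrt{\Gamma_{ll}}$. By (7), a type $l$ on level $t$ satisfies

$$\sqrt{\Gamma_{ll}}\lesssim\sqrt{\bar\alpha\Lambda/K}\;e^{-(\beta-1)\sigma\min\{t,T\}} .$$

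Summing over types gives $|\psi_i|\le(1+\sqrt J)\sum_l\sqrt{\Gamma_{ll}}\lesssim C_0^{-1/2}$. For large $C_0$, all features lie in $[-1,1]$.

Every fitted weight is proportional to $\epsilon$. Below, all weights are divided by $\epsilon$.

*Step 4: the order of deletion.* Padding features always have weight zero and do not affect the others. Let $\Delta$ be the diagonal matrix of deleted fractions of the types. The normal equations give all surviving copies of type $i$ a common weight, the $i$-th row of a matrix $X$ satisfying

$$\bar\alpha X+\Gamma\mathcal N\bar X=b,\qquad\bar X=(I-\Delta)X.\tag{8}$$

For types with no survivors, (8) defines the corresponding row of $X$. Since $\Gamma\mathcal N+\bar\alpha I=\bar\alpha\,\mathcal N^{-1/2}P^{-1}\mathcal N^{1/2}$, equation (8) is equivalent to

$$\bar X=W^0-\mathcal N^{-1/2}L\mathcal N^{1/2}Y,\qquad Y=(I\otimes\Omega)\,\mathcal N^{-1/2}L^{T}\mathcal N^{1/2}\Delta X .$$

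Fix $t<T$. Suppose that all levels below $t$ are empty, all levels above $t$ are intact, and level $t$ has deleted fractions $d\ne\mathbf 1$. Subscripts now denote levels. As $L^{T}$ is upper triangular, $Y$ vanishes above level $t$ and $Y_t=\Omega\operatorname{diag}(d)X_t$. Consequently,

$$\bar X_u=U_uV-\sum_{s\le\min\{u,t\}}H_{u-s}Y_s .$$

We use the telescoping identity

$$U_u-\sum_{s<j}g^sH_{u-s}=g^jU_{u-j}\qquad(u\ge j).$$

Since $\bar X_u=0$ for $u<t$, induction gives $Y_u=g^uV$ on those levels. On level $t$, we obtain $\bar X_t=g^tV-Y_t$, which means $X_t=g^tX(d)$. On later levels,

$$X_{t+s}=g^t\Big(gU_{s-1}V+H_s\big(I-\operatorname{diag}(d)\big)X(d)\Big).\tag{9}$$

By (B2), some survivor on level $t$ has norm at most $g^t$. We claim that every row of (9) has a larger norm.

For $s\ge2$, this follows from (P3). Indeed, (B1) gives $\nu(x_i(d))\le2$, and the absolute row sums of $H_s$ are at most $\sqrt m\,\|H_s\|$.

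For $s=1$, row $i$ equals $g^t\big(gv_i+(a-g)(1-d_i)x_i(d)\big)$. Take a functional of dual norm one that equals $1$ at $v_i$. It is nonnegative at $x_i(d)$ by (B1), so the row has norm at least $g^{t+1}$.

Algorithm 1 therefore empties levels $0,\dots,T-1$ before deleting any reservoir feature. The reservoir has at least $k$ features, so $\mathcal S_k$ is contained in the set $\mathcal S$ of reservoir and padding features. In particular, $\mathcal E(\mathcal S_k)\ge\mathcal E(\mathcal S)$.

*Step 5: the loss.* Represent weights $X$ that are constant on each type by $\tilde W=\mathcal N^{1/2}X$. This preserves the Frobenius norm of the full weight matrix. In these coordinates, the Gram matrix of the features is $\bar\alpha P^{-1}-\alpha I$, which dominates $\frac\gamma2\bar\alpha P^{-1}$ by (6).

Let $\tilde W^*$ and $\tilde W$ be the unpenalized fits on $[K]$ and $\mathcal S$. Put $\tilde W^0=\mathcal N^{1/2}W^0$ and $\|Y\|_*^2=\operatorname{tr}(Y^{T}P^{-1}Y)$. Then

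$$\mathcal E(\mathcal S)\ge\tfrac\gamma2\,\epsilon^2\bar\alpha\,\|\tilde W-\tilde W^*\|_*^2.\tag{10}$$

Parseval's identity and (P1) give

$$\|\tilde W^0\|_F^2\le\frac{n(1+\eta)^2}{1-r^2}\|V\|_F^2\le\frac n\sigma\|V\|_F^2.\tag{11}$$

The normal equations give $\tilde W^*-\tilde W^0=(\alpha/\bar\alpha)P\tilde W^*$. Hence, by (6),

$$\|\tilde W^*-\tilde W^0\|_*\le\|\tilde W^*\|_F\le\frac2\gamma\sqrt{\frac n\sigma}\,\|V\|_F.\tag{12}$$

The matrix $\tilde W$ vanishes below level $T$. By the telescoping identity, block $T-1$ of $L^{-1}(\tilde W^0-\tilde W)$ is $\sqrt{n_{T-1}}\,g^{T-1}V$. Since $\Omega\preceq I$,

$$\|\tilde W^0-\tilde W\|_*\ge\|L^{-1}(\tilde W^0-\tilde W)\|_F\ge\tfrac12\sqrt{n\Lambda}\,\|V\|_F .$$

As $\Lambda\ge64/(\gamma^2\sigma)$, the bound in (12) is at most half of this last quantity. Equations (10) and (12) now yield

$$\mathcal E(\mathcal S_k)\ge\frac\gamma{32}\,\epsilon^2\bar\alpha\,n\Lambda\|V\|_F^2,\qquad B^2\le\frac{4\epsilon^2Kn}{\gamma^2\sigma}\|V\|_F^2.\tag{13}$$

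Thus $\mathcal E(\mathcal S_k)\gtrsim B^2\bar\alpha\Lambda_0/K$, which is the second inequality in (2).

For the first inequality, (6), (7) and (11) give

$$\frac1{J\epsilon^2}=\operatorname{tr}(b^{T}\Gamma^{-1}b)\le\frac{2\bar\alpha}\gamma\|\tilde W^0\|_*^2\lesssim\bar\alpha\,n\Lambda\|V\|_F^2 .$$

Together with (13), this shows $\mathcal E(\mathcal S_k)\gtrsim1$.

*Step 6: large penalties.* Suppose that $\Lambda_0<C_1$. The hypotheses on $K$ and $k$ then imply $\bar\alpha>K/(C_0C_1)\ge1$, so $\alpha\gtrsim K$.

Label the classes so that $\nu(e_1)\le\nu(e_2)$. Use the instance of Proposition 1 with $a=J\alpha/(2K+2J\alpha)\gtrsim1$. Formula (1), applied to the surviving counts, shows that the first group always has the smaller norm. It is deleted entirely, so $\mathcal E(\mathcal S_k)=1/J$, while $B^2\le3/a^2+2\lesssim1$. Both inequalities in (2) follow. ∎

We can now finish the proof of Theorem 2. Lemmas 1 and 2 and Proposition 2 prove the assertion for every non-Euclidean norm. For $\ell_p$ and large $J$, Lemma 3 and Proposition 2 give the stated bounds on $\beta$ and $C$. The finitely many remaining values of $J$ are covered by adjusting $c_p$ and $C_p$. ∎
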